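# On-Policy Emphasis: Attaining the Least Possible Bootstrapping Error

Claude

*Autonomous unpublished manuscript*

Gu, Ghiassian, and Sutton raised the following question in 2019 [1]:

> *A natural question to ask at this point is if on-policy ETD outperforms on-policy TD in all cases.*

Emphatic temporal-difference learning (ETD) [2] was designed for off-policy data, yet it beat conventional TD in on-policy experiments with undiscounted episodes [1, 3]. Gu et al. conjectured that it finds a better fixed point and learns faster. We settle their question for linear function approximation. Neither claim holds on every problem, but both hold in the worst case, by margins that grow with the horizon. Moreover, without discounting, the worst-case error of ETD(0) is exactly the smallest attainable by any method that learns from single transitions.

Consider a finite Markov reward process with bounded rewards, discount $\gamma\in(0,1]$, value function $v$, and features $\phi_t=\phi(S_t)\in\mathbb R^k$. Episodes have horizon $h\ge2$, meaning that $S_h$ is the terminal absorbing state, where rewards and features vanish. Assume that $\Sigma=\mathbf E[\sum_t\phi_t\phi_t^\top]$ is invertible. The *value error* is $\mathrm{VE}(\theta)=\mathbf E[\sum_{t=0}^{h-1}(\theta^\top\phi_t-v(S_t))^2]$, and $\mathrm{VE}^*$ is its minimum. The *factor* of a method is the least $C$ such that its limit satisfies $\mathrm{VE}(\theta)\le C\,\mathrm{VE}^*$ on every problem with the given $h$ and $\gamma$. With positive weights $m_t$, the limit of one-step TD learning solves

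$$\mathbf E\left[\sum_{t=0}^{h-1}m_t\,\delta_t\,\phi_t\right]=0,\qquad \delta_t=R_t+\gamma\theta^\top\phi_{t+1}-\theta^\top\phi_t.\tag{1}$$

(If there are several solutions, we count the worst.) TD(0) uses $m_t=1$, and ETD(0) with unit interest uses $m_t=\sum_{j=0}^t\gamma^j$.

The standard bound on the factor of TD(0) is $1/(1-\gamma^2)$ [4, 5]. It says nothing at $\gamma=1$, where TD(0) can be poor [6]. Problem-dependent bounds are known [7, 8], as are optimality results for independently sampled transitions and for stationary chains [9, 10, 11], but these make no use of the time within an episode. The closest work is that of Hallak et al. [12], who bounded the error of ETD in the emphatically weighted norm. Carried over to undiscounted episodes, their bound gives the factor $h^2$, which does not separate ETD from TD.

Our approach comes from Thomas et al. [13]. They observed that the start-state objective neglects later states, and repaired it by averaging over every time at which a state occurs. Exchanging the two sums over time then puts the weight $\sum_{j=0}^t\gamma^j$ on step $t$. Undiscounted TD(0) has the same defect. Although it weights all steps equally, its natural guarantee concerns only the start state: $\mathbf E[(\theta^\top\phi_0-v(S_0))^2]\le\mathrm{VE}^*$. We apply their repair to the identity behind this guarantee. Because errors are squared, this produces their weight with $\gamma^2$ in place of $\gamma$, namely $F_t=\sum_{j=0}^t\gamma^{2j}$. All claims below are proved in the supplementary material. First, with $m_t=F_t$, equation (1) has a unique solution, and

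$$\mathrm{VE}(\theta)\le\min_{\theta'}\mathbf E\left[\sum_{t=0}^{h-1}F_t\big(\theta'^\top\phi_t-v(S_t)\big)^2\right]\le F_{h-1}\mathrm{VE}^*.\tag{2}$$

At $\gamma=1$ this method is ETD(0), and $F_{h-1}=h$.

To see that this cannot be improved, define an *$n$-step method* to be any map to $\theta$ from the $h$ laws of the windows $(\phi_t,R_t,\phi_{t+1},\dots,R_{t+n-1},\phi_{t+n})$, $0\le t<h$, with terminal states marked. Such a method has unlimited data and computation, but cannot join windows together. For all $1\le n\le h$,

$$\text{the least factor of an $n$-step method is exactly }\ \frac{F_{h-1}}{F_{n-1}},\tag{3}$$

which is $h/n$ if $\gamma=1$ and $(1-\gamma^{2h})/(1-\gamma^{2n})$ otherwise. It is attained by a method that stretches time: at $\gamma=1$, the state at time $t$ bootstraps from time approximately $th/(h-n)$. Among the weightings in (1), only $m_t\propto F_t$ is optimal. So with discounting, the follow-on trace should decay at rate $\gamma^2$ rather than $\gamma$, a choice that lies within the family of algorithms in [12].

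Call a method *untimed* if it uses only the average of the $h$ laws, as conventional $n$-step TD does. For $\gamma=1$ and $h\ge2n$,

$$\csc^2\frac{\pi}{2\lfloor h/n\rfloor}\ \le\ \text{best untimed factor}\ \le\ \text{factor of $n$-step TD}\ \le\ \csc^2\frac{\pi}{2\lceil h/n\rceil+2}.\tag{4}$$

Both ends are asymptotic to $(2h/\pi n)^2$ as $h/n$ grows. Thus TD is asymptotically the best method that ignores when transitions occur, and ignoring this squares the factor, up to a constant. For $h=1{,}000$, the factor of ETD(0) is $1{,}000$ and that of TD(0) exceeds $405{,}000$. The comparison on individual problems is similarly uneven. The error of ETD(0) can be $h/2$ times that of TD(0), but never more than $h$ times, whereas the error of TD(0) can be $h^2/100$ times that of ETD(0).

The gap persists with eligibility traces, for each fixed $\lambda<1$. With $\gamma=1$ and $\beta=(1-\lambda)/(1+\lambda)$,

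$$\text{factor of ETD}(\lambda)\le1+\beta(h-1),\qquad\text{factor of TD}(\lambda)\ge1+\beta^2\cot^2\frac{\pi}{2h}.\tag{5}$$

It also appears in the speed of learning. Suppose that $\gamma=1$, $\mathrm{VE}^*=0$, and $\operatorname{Var}(R_t+v(S_{t+1})\mid S_t)\le\sigma^2$. Let $\theta_N$ solve (1) with the expectation replaced by an average over $N$ episodes. Then $N\,\mathrm{VE}(\theta_N)$ converges in law, and the mean $V$ of its limit satisfies

$$V_{\rm ETD(0)}\le4k\sigma^2h^2\ \text{ on every problem},\qquad V_{\rm TD(0)}\ge\frac{4k\sigma^2h^4}{\pi^4}\ \text{ on some problems}.\tag{6}$$

Finally, the argument for (5) sharpens the textbook bound for TD($\lambda$) on stationary continuing tasks with $\gamma<1$. That bound is $1/(1-\alpha^2)$ with $\alpha=\gamma(1-\lambda)/(1-\gamma\lambda)$ [4, 5]. It is loose for every $0<\lambda<1$, since the exact factor is

$$\frac1{1-\tilde\alpha^2}=\frac{(1-\gamma^2\lambda)^2}{(1-\gamma^2)(1-\gamma^2\lambda^2)},\qquad\text{where }\ \tilde\alpha=\frac{\gamma(1-\lambda)}{1-\gamma^2\lambda}.\tag{7}$$

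These results are about worst cases and limits. They do not predict which method wins on a given task, and (6) does not describe early learning with a constant step size. Several questions remain: **1)** Do the problems used for (4) also explain why the error of TD falls and then rises in the experiments of [1, 3]? **2)** What is the best untimed factor when $\gamma<1$? **3)** What replaces (3) for off-policy data? **4)** Does an emphatic critic improve the horizon dependence of actor-critic methods?

---

[1] X. Gu, S. Ghiassian, and R. S. Sutton. Should all temporal difference learning use emphasis? arXiv:1903.00194, 2019.

[2] R. S. Sutton, A. R. Mahmood, and M. White. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 17(73), 2016.

[3] S. Ghiassian, B. Rafiee, and R. S. Sutton. A first empirical study of emphatic temporal difference learning. arXiv:1705.04185, 2017.

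[4] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automatic Control*, 42(5), 1997.

[5] D. P. Bertsekas. *Dynamic Programming and Optimal Control*, volume II, 4th edition. Athena Scientific, 2012.

[6] D. P. Bertsekas. A counterexample to temporal differences learning. *Neural Computation*, 7(2), 1995.

[7] H. Yu and D. P. Bertsekas. Error bounds for approximations from projected linear equations. *Mathematics of Operations Research*, 35(2), 2010.

[8] B. Scherrer. Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view. *ICML*, 2010.

[9] W. Mou, A. Pananjady, and M. J. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv, 2020.

[10] P. Amortila, N. Jiang, and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023.

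[11] Y. Duan and M. J. Wainwright. Policy evaluation from a single path: Multi-step methods, mixing and mis-specification. arXiv:2211.03899, 2022.

[12] A. Hallak, A. Tamar, R. Munos, and S. Mannor. Generalized emphatic temporal difference learning: Bias-variance analysis. *AAAI*, 2016.

[13] P. S. Thomas, S. M. Jordan, Y. Chandak, C. Nota, and J. Kostas. Classical policy gradient: Preserving Bellman's principle of optimality. arXiv, 2019.

[14] Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv, 2018.

[15] R. Liu and A. Olshevsky. Temporal difference learning as gradient splitting. *ICML*, 2021.

[16] J. N. Tsitsiklis and B. Van Roy. Regression methods for pricing complex American-style options. *IEEE Trans. Neural Networks*, 12(4), 2001.

---

# Supplementary Material

We prove the claims in the order in which they were stated. Sums over $t$ run from $0$ to $h-1$ unless indicated, and sequences are extended by zero from time $h$ on. For random sequences, write $\langle x,y\rangle=\mathbf E[\sum_tx_ty_t]$ and $\|x\|^2=\langle x,x\rangle$. Let $\theta$ be the fixed point under discussion, let $\theta'$ be any parameter vector, and define

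$$e_t=\theta^\top\phi_t-v(S_t),\qquad u_t=\theta'^\top\phi_t-v(S_t),\qquad D_t=e_t-\gamma e_{t+1},\qquad\xi_t=R_t+\gamma v(S_{t+1})-v(S_t).$$

Then $\mathrm{VE}(\theta)=\|e\|^2$ and $\delta_t=\xi_t-D_t$. By the Bellman equation, $\xi_t$ has mean zero given the history up to $S_t$. Multiplying (1) by $-2(\theta-\theta')^\top$ therefore gives

$$\underbrace{2\,\mathbf E\Big[\sum_tm_te_tD_t\Big]}_{\text{(a)}}-\underbrace{2\,\mathbf E\Big[\sum_tm_tu_tD_t\Big]}_{\text{(b)}}=0.\tag{8}$$

Term **(b)** is at most $\mathbf E[\sum_tm_t(u_t^2+D_t^2)]$. For term **(a)** we use $2e_tD_t=D_t^2+e_t^2-\gamma^2e_{t+1}^2$, a splitting related to those in [14, 15]. Telescoping from any start time $i$ gives, on every trajectory,

$$2\sum_{t=i}^{h-1}\gamma^{2(t-i)}e_tD_t=e_i^2+\sum_{t=i}^{h-1}\gamma^{2(t-i)}D_t^2.\tag{9}$$

With $i=0$ and $\gamma=m_t=1$, (8) and (9) give $\mathbf E[e_0^2]\le\|u\|^2$, which is the start-state guarantee for TD(0). Following [13], we instead sum (9) over all start times and exchange the summations. Since $\sum_{i=0}^t\gamma^{2(t-i)}=F_t$,

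$$2\sum_tF_te_tD_t=\sum_te_t^2+\sum_tF_tD_t^2.\tag{10}$$

For $m_t=F_t$, term **(a)** is the expectation of (10). The $D_t^2$ terms cancel against those in our bound on **(b)**, leaving $\|e\|^2\le\mathbf E[\sum_tF_tu_t^2]$. This is (2).

For existence and uniqueness, note that (1) is a linear system with matrix $A=\mathbf E[\sum_tm_t\phi_t(\phi_t-\gamma\phi_{t+1})^\top]$. Identity (10) holds for any sequence that vanishes at time $h$. Applying it to linear functions of $\phi_t$ shows that

$$A+A^\top\succeq\Sigma\succ0\qquad\text{when }m_t=F_t.\tag{11}$$

An averaged relative of (10) opens the proof of Theorem 1 in [12], where it is then relaxed to a contraction bound. Avoiding that relaxation is what saves a factor of $h$. In the special case where each time step has its own parameters, the weights have no effect, and the additive accumulation of squared errors is due to Tsitsiklis and Van Roy [16].

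Next we construct the method that attains (3). If $n=h$, regression on complete returns has factor $1$, which is optimal, so let $n<h$. Let $p$ and $q$ be the probability vectors proportional to $\gamma^{-2t}$ on $\{0,\dots,h-n-1\}$ and on $\{0,\dots,h-1\}$, respectively. Put

$$\kappa=\frac{\sum_{t<h-n}\gamma^{-2t}}{\sum_{t<h}\gamma^{-2t}},\qquad\text{so that}\qquad1-\kappa=\frac{F_{n-1}}{F_{h-1}}\quad\text{and}\quad\gamma^{2(j-t)}=\kappa\,\frac{p_t}{q_j}.$$

Cut $[0,1)$ into consecutive intervals $I_t$ of lengths $p_t$, and separately into consecutive intervals $J_j$ of lengths $q_j$. Let $b_{tj}=|I_t\cap J_j|/p_t$, so that $\sum_jb_{tj}=1$. Both $(q_i)_{i<h-n}$ and $(q_{i+n})_{i<h-n}$ are proportional to $p$ and have total mass at most one, so $q_i\le p_i$ and $q_{i+n}\le p_i$. Summing the first inequality over $i<t$ shows that $I_t$ starts no earlier than $J_t$. Summing the second over $i>t$ shows that $I_t$ ends no later than $J_{t+n}$. Hence $b_{tj}=0$ unless $t\le j\le t+n$.

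Let $G_{t:j}=\sum_{i=t}^{j-1}\gamma^{i-t}R_i+\gamma^{j-t}\theta^\top\phi_j$. Define the targets $Y_t=\sum_jb_{tj}G_{t:j}$ for $t<h-n$ and $Y_t=G_{t:h}$ for $t\ge h-n$. The method returns the solution of

$$\mathbf E\Big[\sum_t(Y_t-\theta^\top\phi_t)\phi_t\Big]=0.\tag{12}$$

Each summand involves a single window, so this is an $n$-step method. Let $z_t=\sum_jb_{tj}\gamma^{j-t}e_j$ for $t<h-n$, and $z_t=0$ otherwise. By Jensen's inequality,

$$\sum_tz_t^2\le\sum_je_j^2\sum_{t<h-n}b_{tj}\gamma^{2(j-t)}=\kappa\sum_je_j^2\sum_{t<h-n}\frac{|I_t\cap J_j|}{q_j}=\kappa\sum_je_j^2.$$

Since $G_{t:j}-v(S_t)=\sum_{i=t}^{j-1}\gamma^{i-t}\xi_i+\gamma^{j-t}e_j$, equation (12) implies $\langle z-e,e-u\rangle=0$. We finish with the usual Pythagorean argument [5]. Take $\theta'$ to minimize VE, so that $\langle u,e-u\rangle=0$. Then $\|e-u\|^2=\langle z,e-u\rangle$, whence $\|e-u\|\le\|z\|$ and

$$\|e\|^2=\|u\|^2+\|e-u\|^2\le\mathrm{VE}^*+\kappa\|e\|^2.$$

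This is the upper bound in (3). Applied with all rewards equal to zero, it shows that the homogeneous version of (12) has only the solution $\theta=0$. So (12) is uniquely solvable.

For the lower bound in (3) we use the standard device of two indistinguishable problems, as in [10]. In both, a fair sign $\zeta$ is drawn and the process visits $(0,\zeta),\dots,(h-1,\zeta)$. There is one feature, equal to $\zeta\gamma^{h-1-t}$ for $t<h-n$ and to zero afterwards. The only nonzero reward is $R_{h-1}$. It is an independent fair sign in problem I, and it equals $\zeta$ in problem II.

A window that contains $R_{h-1}$ starts at a time $t\ge h-n$, so all of its features are zero. Every window therefore has the same law in both problems. In problem I we have $v=0$ and $\mathrm{VE}^*=0$, so a method with a finite factor must return $\theta=0$. In problem II we have $v(t,\zeta)=\zeta\gamma^{h-1-t}$, so $\mathrm{VE}(0)=F_{h-1}$ and $\mathrm{VE}(1)=F_{n-1}$. This completes the proof of (3).

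We now show that no other weighting in (1) is optimal. By the *chain with values* $x\in\mathbb R^h$ we mean the process that visits $0,\dots,h-1$ in order and pays $R_t=x_t-\gamma x_{t+1}$. Given the weights, define the matrix $K$ by $(Kx)_t=m_t(x_t-\gamma x_{t+1})$. Take as the single feature the component of $x$ orthogonal to $Kx$. Then $\theta=0$ solves (1), and so, provided this feature is nonzero, the factor is at least

$$\Psi(x)=\frac{\mathrm{VE}(0)}{\mathrm{VE}(1)}=\frac{\|x\|^2\|Kx\|^2}{\langle x,Kx\rangle^2}.$$

Let $x_t=\gamma^{h-1-t}$ for $t<h$, and let $y$ be the last standard basis vector. Then $Kx=K^\top y=m_{h-1}y$ and $\Psi(x)=F_{h-1}>1$, so the feature is nonzero in a neighborhood of $x$. If the factor equals $F_{h-1}$, then $x$ is a local maximum of $\Psi$, and

$$0=\tfrac12\nabla\ln\Psi(x)=\frac{x}{\|x\|^2}+\frac{K^\top Kx}{\|Kx\|^2}-\frac{Kx+K^\top x}{\langle x,Kx\rangle}=\frac{x}{F_{h-1}}-\frac{K^\top x}{m_{h-1}}.$$

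With $m_{-1}=0$ we have $(K^\top x)_t=(m_t-\gamma^2m_{t-1})x_t$. Hence $m_t-\gamma^2m_{t-1}$ does not depend on $t$, which means that $m_t\propto F_t$.

We turn to (4), where $\gamma=1$, and start with the upper bound. The limit of $n$-step TD solves (12) with $Y_t=G_{t:t+n}$. Writing $\Delta_t=e_t-e_{t+n}$, this gives $\langle e,\Delta\rangle=\langle u,\Delta\rangle$. By telescoping,

$$\mathcal E:=2\langle e,\Delta\rangle=\mathbf E\Big[\sum_{t<n}e_t^2\Big]+\|\Delta\|^2.$$

Thus $\mathcal E=2\langle u,\Delta\rangle\le2\|u\|\sqrt{\mathcal E}$, that is, $\mathcal E\le4\|u\|^2$. Let $L=\lceil h/n\rceil$ and split the times $0,\dots,nL-1$ into residue classes modulo $n$. Each class contributes to $\mathcal E$ the quadratic form of the $L\times L$ tridiagonal matrix with diagonal entries $2$ and off-diagonal entries $-1$. The least eigenvalue of this matrix is $4\sin^2\frac{\pi}{2L+2}$. Hence $\sin^2\frac{\pi}{2L+2}\,\|e\|^2\le\|u\|^2$, as required. Unique solvability follows as it did for (12).

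The lower bound in (4), and several later examples, use the following sequences. For an integer $\ell\ge2$, put $\psi=\pi/(2\ell)$ and $x_j=\sin(2j\psi)$ for $0\le j\le\ell$. For $0\le j<\ell$, put

$$f_j=\frac{x_j+x_{j+1}}2=\cos\psi\,\sin\big((2j+1)\psi\big),\qquad r_j=x_j-x_{j+1}=-2\sin\psi\,\cos\big((2j+1)\psi\big).$$

Then $x_j=f_j+r_j/2$. The reflection $\bar\jmath=\ell-1-j$ satisfies $f_{\bar\jmath}=f_j$ and $r_{\bar\jmath}=-r_j$. Summing over $0\le j<\ell$,

$$\sum_jf_jr_j=0,\qquad\sum_jx_j^2=\frac\ell2,\qquad\sum_jf_j^2=\frac\ell2\cos^2\psi,\qquad\sum_j\Big(\frac{r_j}2\Big)^2=\frac\ell2\sin^2\psi.\tag{13}$$

First let $n=1$ and $\ell=h$. We again build two problems that differ only in their rewards. The states are $c_j$ and $a_j$ for $0\le j<\ell$, and $a'_j$ for $1\le j<\ell$. Each state with index $j$ has feature $f_j$, and both $c_\ell$ and $a'_\ell$ denote the terminal state. With probability $1-\epsilon$ the episode is $c_0,c_1,\dots,c_\ell$. Otherwise it starts at a uniformly random $a_i$ and moves to $a'_{j+1}$, with $j$ uniform on $\{i,\bar\imath\}$. If that state is not terminal, the episode then ends with reward zero.

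Say that the transitions $c_j\to c_{j+1}$ and $a_i\to a'_{j+1}$ have *type* $j$. For each $j$, the first kind occurs with probability $1-\epsilon$ and the second with probability $\epsilon/\ell$. They pay rewards in $\{-1,1\}$ with the following means, where $\eta>0$ is small enough that all of the means lie in $[-1,1]$.

| | $c_j\to c_{j+1}$ | $a_i\to a'_{j+1}$ |
|---|---|---|
| Problem I | $0$ | $\eta r_j(1-\epsilon)\ell/\epsilon$ |
| Problem II | $\eta r_j$ | $0$ |

Windows of type $j$ are identical apart from the reward. Their expected number is the same in both problems, and so is their expected total reward, $(1-\epsilon)\eta r_j$. Because the reward takes only two values, the averaged window laws coincide. In problem I every state has mean reward zero, since $r_i+r_{\bar\imath}=0$. So $v=0$, and an untimed method with a finite factor must return $\theta=0$. In problem II we have $v(c_j)=\eta x_j$, and $v=0$ elsewhere. By (13) and $|f_j|\le1$,

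$$\frac{\mathrm{VE}(0)}{\mathrm{VE}(\eta)}\ge\frac{(1-\epsilon)\ell/2}{(1-\epsilon)(\ell/2)\sin^2\psi+2\epsilon},$$

which tends to $\csc^2\psi$ as $\epsilon\to0$.

For general $n$, take $\ell=\lfloor h/n\rfloor$ and replace each nonterminal state by a run of $n$ copies with the same feature, joined by transitions with zero reward. Episodes then last at most $n\ell\le h$ steps. A window that starts at the $i$th copy of a state contains exactly one original transition, and it is determined by $i$ and the original one-step window. The averaged laws therefore still coincide, and all value errors are multiplied by $n$. This completes the proof of (4).

For the comparison on individual problems, keep $\gamma=1$. Consider the chain with values $(1,0,\dots,0,1)$ and feature $(1,\dots,1,0)$, so that $e_{h-1}=-1$. For TD(0), equation (1) reads $e_0=e_{h-1}$, which gives $\theta=0$ and $\mathrm{VE}=2$. For ETD(0) it reads $\sum_{t\le h-2}(e_t-e_{h-1})=0$. The errors then have average $-1$, so $\mathrm{VE}\ge h$. Thus ETD(0) can be worse by a factor of $h/2$, and by (2) it is never worse by more than $h$.

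In the other direction, take $\ell=h$ and the chain with values $x$ and feature $f$. By (13), $\mathrm{VE}^*=\|r/2\|^2$, and TD(0) returns $\theta=0$, with error $\csc^2\psi\cdot\mathrm{VE}^*\ge(4h^2/\pi^2)\mathrm{VE}^*$. For ETD(0), substitute $e=(\theta-1)f-r/2$ in (1), sum by parts, and use $\langle f,r\rangle=0$ to obtain

$$A(\theta-1)=\sum_{t=1}^{h-1}t\,\frac{r_t}2\,(f_t-f_{t-1}).$$

Here $A\ge\|f\|^2/2$ by (11). Also $f_t-f_{t-1}=2\sin\psi\cos\psi\cos(2t\psi)$, so $\sum_{t=1}^{h-1}(f_t-f_{t-1})^2\le(\pi/h)^2\|f\|^2$. The Cauchy–Schwarz inequality gives $|\theta-1|\,\|f\|\le2\pi\|r/2\|$. The error of ETD(0) is therefore at most $(1+4\pi^2)\mathrm{VE}^*$, and the ratio of the two errors is at least $4h^2/(\pi^2+4\pi^4)>h^2/100$.

We next prove (5). With eligibility traces, the fixed-point equation is

$$\mathbf E\Big[\sum_tM_t\phi_t\sum_{j\ge t}(\gamma\lambda)^{j-t}\delta_j\Big]=0.\tag{14}$$

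TD($\lambda$) has $M_t=1$. For the upper bound, allow any $\gamma$ and take $M_t=\lambda+(1-\lambda)F_t$, which is ETD($\lambda$) when $\gamma=1$ [2]. Let $g_t=\sum_{j\ge t}(\gamma\lambda)^{j-t}D_j$. From $g_t=D_t+\gamma\lambda g_{t+1}$ we get

$$e_t-g_t=\gamma(e_{t+1}-\lambda g_{t+1}).\tag{15}$$

Square this, multiply by $F_t$, and sum. Since $\gamma^2F_t=F_{t+1}-1$ and $F_0=1$, the result is $\sum_tF_t(e_t-g_t)^2=\sum_t(F_t-1)(e_t-\lambda g_t)^2$. Expanding, with $Q_t=\lambda^2+(1-\lambda^2)F_t$, gives

$$2\sum_tM_te_tg_t=\sum_te_t^2+\sum_tQ_tg_t^2.$$

As in (11), this identity shows that (14) is uniquely solvable. At the solution, $\mathbf E[\sum_tM_t(e_t-u_t)g_t]=0$, and so

$$\|e\|^2=\mathbf E\Big[\sum_t\big(2M_tu_tg_t-Q_tg_t^2\big)\Big]\le\mathbf E\Big[\sum_t\frac{M_t^2}{Q_t}u_t^2\Big].$$

Because $M_t^2-Q_t=(1-\lambda)^2F_t(F_t-1)$ and $Q_t\ge(1-\lambda^2)F_t$, we have $M_t^2/Q_t\le1+\beta(F_t-1)$. This proves the first half of (5).

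For the second half, let $\gamma=1$ and $\ell=h$. Take the chain with feature $f$ and values $\beta f_t+r_t/2=(x_t-\lambda x_{t+1})/(1+\lambda)$. At $\theta=0$ we have $\delta_j=(r_j-\lambda r_{j+1})/(1+\lambda)$, with $r_h=0$. The inner sum in (14) then telescopes to $r_t/(1+\lambda)$. By (13), $\theta=0$ is the fixed point of TD($\lambda$), and $\mathrm{VE}(0)/\mathrm{VE}(\beta)=1+\beta^2\cot^2\psi$.

For (6), let $\theta^*$ have zero value error, so that its TD errors are the $\xi_t$. Let $A_N$ be the empirical version of $A$. Then $A_N(\theta_N-\theta^*)$ is an average of $N$ independent copies of $\sum_tm_t\xi_t\phi_t$. This is a sum of martingale differences, with covariance $\Gamma=\mathbf E[\sum_tm_t^2\xi_t^2\phi_t\phi_t^\top]$. We showed above that $A$ is invertible for both methods, so the central limit theorem and Slutsky's lemma give

$$V=\operatorname{tr}\big(\Sigma A^{-1}\Gamma A^{-\top}\big).$$

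For ETD(0), change coordinates so that $\Sigma=I$. Then $A^{-1}$ has operator norm at most $2$ by (11), and $\operatorname{tr}\Gamma\le k\sigma^2h^2$. Hence $V\le4k\sigma^2h^2$.

For TD(0), start uniformly in one of $k$ disjoint chains of length $\ell=h$, with independent fair rewards $\pm\sigma$. On the $i$th chain, feature $i$ equals $x_t$ and the other features vanish. Then $\Gamma=\sigma^2\Sigma$. By (13), $\sum_tx_tr_t=2\sin^2\psi\sum_tx_t^2$, so $A=2\sin^2\psi\cdot\Sigma$. Hence $V=k\sigma^2/(4\sin^4\psi)\ge4k\sigma^2h^4/\pi^4$.

This ordering can also reverse on individual problems. Take a chain of length three with feature $(1,0,1)$ and the same random rewards. TD(0) averages $(R_0+R_2)/2$ over episodes, whereas ETD(0) averages $(R_0+3R_2)/4$, which has the larger variance.

It remains to prove (7). The process is now stationary and continuing, $\gamma<1$, and the value error is $\mathbf E[e_0^2]$. The limit of TD($\lambda$) satisfies $\mathbf E[\phi_0\sum_{j\ge0}(\gamma\lambda)^j\delta_j]=0$ [4], so $\mathbf E[e_0g_0]=\mathbf E[u_0g_0]$. By (15) and stationarity, $\mathbf E[(e_0-g_0)^2]=\gamma^2\mathbf E[(e_0-\lambda g_0)^2]$. Expanding this gives

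$$(1-\gamma^2)\mathbf E[e_0^2]=2(1-\gamma^2\lambda)\mathbf E[u_0g_0]-(1-\gamma^2\lambda^2)\mathbf E[g_0^2]\le\frac{(1-\gamma^2\lambda)^2}{1-\gamma^2\lambda^2}\,\mathbf E[u_0^2],$$

which is the upper bound. It equals $1$ at $\lambda=1$, so for sharpness assume $\lambda<1$.

Take a deterministic cycle of length $L$ and a frequency $\omega\in(0,\pi)$ that is a multiple of $2\pi/L$. Put $s_j=\cos(\omega j)$, give state $j$ the value $v_j=s_j-\gamma\lambda s_{j+1}$, and let $d_j=s_j-\gamma s_{j+1}$. The rewards are $v_j-\gamma v_{j+1}=d_j-\gamma\lambda d_{j+1}$. At $\theta=0$, the $\gamma\lambda$-discounted sum of TD errors from state $j$ is therefore $d_j$. Take as the feature the component of $v$ orthogonal to $d$ in $\mathbb R^L$. Then $\theta=0$ is the fixed point. With $\rho=\cos\omega=\sum_js_js_{j+1}/\sum_js_j^2$, its error divided by the least error is

$$\frac{\|v\|^2\|d\|^2}{\langle v,d\rangle^2}=\frac{(1+\gamma^2\lambda^2-2\gamma\lambda\rho)(1+\gamma^2-2\gamma\rho)}{\big(1+\gamma^2\lambda-\gamma(1+\lambda)\rho\big)^2}.$$

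At $\rho=\gamma(1+\lambda)/(1+\gamma^2\lambda)\in(0,1)$ this expression equals (7). That value exceeds one, so the feature is nonzero for nearby $\rho$. As $L$ varies, the available values of $\rho$ are dense in $(-1,1)$, and hence no constant smaller than (7) is valid.
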